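# Labeled Samples Needed for ICA-Based Feature Extraction: A Low-Degree Lower Bound and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model behind the ICA-FX algorithm of Kwak and Choi, a binary label shifts $M$ of $N$ independent sources, and $M$ linear features hold all the class information. We ask how many labeled samples are needed to find them. For $M=\lfloor N^\alpha\rfloor$, $0<\alpha<1$, we study an instance with random orthogonal mixing and two-Gaussian sources, on which the desired solution of ICA-FX is locally stable. With $N^{1-\epsilon}\min(M^2,N)$ samples, no polynomial of degree up to a small power of $N$ estimates the informative subspace nontrivially, or asymptotically beats linear discriminant analysis in mean squared prediction error. With $N^{1+\epsilon}\min(M^2,N)$ samples, polynomials of constant degree recover the subspace, and for suitable parameters the prediction error falls from nearly one to nearly zero. At that sample size, a polynomial-time algorithm extracts $M$ asymptotically lossless features for any invertible mixing, provided the shifts have order $M^{-1/2}$ and the sources meet regularity and kurtosis conditions. The lower bound concerns polynomials, not all efficient algorithms.

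**Keywords**

Feature extraction, ICA, sample complexity, low-degree polynomials, classification.

## I. Introduction

A feature extractor is useful only if it can be learned from the available data. Linear discriminant analysis (LDA) [2] needs just means and covariances, so its sample requirement is roughly linear in the number $N$ of attributes. It can, however, miss most of the class information in non-Gaussian data. Methods based on mutual information [3], [4] aim at this information, but lead to nonconvex problems.

Kwak and Choi [1] attached the class label to an independent component analysis (ICA) network. They proved that the solution isolating $M$ informative components is locally stable under the usual ICA condition. Their analysis concerns the mean dynamics near that solution. It leaves open how much data is needed to get there, and whether the label reduces this amount.

Without labels, Auddy and Yuan [5] showed that order $N$ samples suffice for ICA in principle, whereas polynomials of degree $O(\log N)$ need $N^2$, up to logarithms, to estimate every column. A quadratic barrier also appears when two classes differ only in higher cumulants [6]. These bounds do not apply to the model of [1], where the class mean points into the informative subspace.

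Side information can remove such barriers. This is known for tensor PCA with an informative starting vector [7], for gradient descent with correlated latent variables [8], and for ICA from several environments [9]. We know of no earlier lower bound that measures the value of the class mean in the ICA-FX model.

We show that the threshold for low-degree polynomials is

$$n\approx N\min(M^2,N),$$

up to arbitrarily small powers of $N$, when $M=\lfloor N^\alpha\rfloor$ two-Gaussian sources share the class signal equally. The label therefore lowers the exponent of blind ICA exactly when $\alpha<1/2$. All $N$ sources are non-Gaussian, the degree may be a power of $N$, and the bound covers prediction as well as estimation.

The proof starts from the cumulant method of Schramm and Wein [10]. Kunisky, Moore and Wein [11] combined that method with Weingarten calculus [12] for rank-one tensor PCA. Our main additions are a cumulant bound for a full orthogonal frame conditioned on the class mean, and a comparison argument that passes from estimation to prediction.

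Section II reviews ICA-FX. Section III states the bounds and the algorithm. Section IV works out an example, and Section V concludes.

## II. Review of ICA-FX

The observed vector is

$$x=As+bc=A(s+\beta c), \tag{1}$$

where $A$ is an invertible $N\times N$ matrix with columns $a_i$, and $\beta=A^{-1}b$. The sources $s_i$ and the label $c$ are independent. We take $c$ uniform on $\{-1,1\}$ and sources of zero mean and unit variance.

ICA-FX forms $u=Wx+vc$, where only the first $M$ entries $v_a$ of $v$ may be nonzero. Its updates are

$$\Delta W\propto[I-\varphi(u)(Wx)^T]W,\qquad \Delta v_a\propto-\varphi(u_a)c. \tag{2}$$

The features $f_a$ are the first $M$ entries of $Wx$.

Up to scaling and permutation, the stationary point studied in [1] is $W=A^{-1}$, $v=-\beta$. The network can represent it when $\beta_i=0$ for $i>M$, which we assume throughout. At this point $I(f_a;c)=I(x;c)$. For symmetric sources and an odd increasing $\varphi$, Theorem 2 of [1] gives local stability if

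$$E\{\dot\varphi(u_i)\}E\{u_i^2\}>E\{\varphi(u_i)u_i\}\quad\text{for all } i. \tag{3}$$

## III. Sample Size for Feature Extraction

### A. Purpose

We observe independent samples $(x_t,c_t)$, $1\le t\le n$, from (1). The tasks are to find the informative subspace and to predict the label $c_0$ of a fresh point $x_0$.

**(Instance)** Fix $\theta>0$ and $\alpha,\sigma\in(0,1)$, and let $M=\lfloor N^\alpha\rfloor$. Every source has the law of

$$\zeta+\sigma g,$$

where $g$ is standard Gaussian and $\zeta$ is an independent bounded symmetric variable of variance $1-\sigma^2$. This law does not depend on $N$. Let $k\ge4$ be the first order above two at which it has a nonzero cumulant.

Put $\beta_i=\theta/\sqrt M$ for $i\le M$. Fix a unit vector $w$, set $b=\theta w$, and draw $A$ uniformly from the orthogonal matrices with $A\beta=b$. This amounts to drawing a uniform orthogonal matrix and revealing the class mean exactly. The informative subspace has projector

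$$\Pi=\sum_{i\le M}a_ia_i^T.$$

**(Statistics)** A *degree-$D$ statistic* is a polynomial of total degree at most $D$ in the entries of $x_1,\dots,x_n$, and also of $x_0$ for prediction. Its coefficients may depend arbitrarily on the training labels, on $b$, and on all parameters other than $A$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_r$ for the $L^r$ norm. Constants $C$ depend only on the fixed parameters.

Two known tools are needed. The first is the bound of [10], written for a general linear functional.

*Lemma 1:* Let $Y=X+\sigma Z$, with $X$ bounded and $Z$ an independent standard Gaussian vector. For a linear functional $\mathcal L$ on polynomials, define the formal series and its truncated norm

$$\psi(\xi)=\frac{\mathcal L(e^{\langle\xi,\cdot\rangle})}{Ee^{\langle\xi,Y\rangle}}=\sum_\nu\psi_\nu\xi^\nu,\qquad \|\psi\|_{(L)}^2=\sum_{|\nu|\le L}\nu!\,\sigma^{-2|\nu|}\psi_\nu^2,$$

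where $|\nu|$ is the total degree. Then $|\mathcal L(P)|\le\|\psi\|_{(L)}\|P(Y)\|_2$ for every polynomial $P$ of degree at most $L$.

*Proof:* Comparing generating functions gives $\mathcal L(P)=\sum_\nu\psi_\nu E\,\partial^\nu P(Y)$. The polynomial $z\mapsto EP(X+\sigma z)$ has orthonormal Hermite coefficients $\sigma^{|\nu|}E\,\partial^\nu P(Y)/\sqrt{\nu!}$. By Jensen's inequality, their squares sum to at most $EP(Y)^2$. Apply Cauchy–Schwarz. ■

For a pairing $\pi$ of $2h$ tensor slots, let $\delta_\pi\in(\mathbb R^d)^{\otimes2h}$ have entry one where paired indices agree, and zero elsewhere. Its norm is $d^{h/2}$. Let $\operatorname{loops}(\pi,\rho)$ count the cycles in the union of two pairings.

*Lemma 2 (Weingarten formula [12]):* For a uniform $d\times d$ orthogonal matrix $O$ with $d\ge h$, odd moments vanish and

$$EO^{\otimes2h}=\sum_{\pi,\rho}\operatorname{Wg}(\pi,\rho)\,\delta_\pi\delta_\rho^T.$$

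Here $\operatorname{Wg}$ is the inverse of the Gram matrix $(d^{\operatorname{loops}(\pi,\rho)})$. Each row of that Gram matrix sums to $d(d+2)\cdots(d+2h-2)$.

### B. Lower bound

The baseline for estimating $\Pi$ is the zero matrix, whose squared error is $M$. The baseline for prediction is the LDA output $c^*=\tanh(b^Tx_0)$, which would be the posterior mean for Gaussian sources. By the central limit theorem, its mean squared error tends to

$$\operatorname{err}(\theta)=1-E\tanh(\theta^2+\theta g)\ \ge\ 1-\theta^2.$$

The inequality holds because $\tanh$ is odd and 1-Lipschitz.

*Theorem 1:* For the instance above and every $\epsilon>0$, there is $\delta>0$ with the following property. Suppose

$$n\le N^{1-\epsilon}\min(M,\sqrt N)^{k-2},\qquad D\le N^\delta. \tag{4}$$

Then, as $N\to\infty$, uniformly over degree-$D$ statistics $\hat\Pi$ and $\hat c$:

(a) $E\|\hat\Pi-\Pi\|_F^2\ge(1-o(1))M$.

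(b) $E(\hat c-c_0)^2\ge\operatorname{err}(\theta)+\tfrac12E(\hat c-c^*)^2-o(1)$.

*Proof:* See Appendix I. ■

By (b), a low-degree predictor that does as well as LDA must asymptotically coincide with it.

### C. Algorithm

The algorithm applies the fourth-order cumulant operator of [13] to the class mean. For large $M$ it repeats this step, which is power iteration on the unfolded tensor, as in [7].

Fix $\epsilon\in(0,1]$ and take

$$n=\lceil N^{1+\epsilon}\min(M^2,N)\rceil. \tag{5}$$

Set $q=1$ if $M\le\sqrt N$, and $q=\lceil1/\epsilon\rceil+1$ otherwise. Divide the data into equal blocks $0,\dots,q$.

**(Whitening)** On block 0, let $\hat b$ be the average of $c_tx_t$, and let $\hat\Sigma$ be the average of $x_tx_t^T$ minus $\hat b\hat b^T$. Put $R=\hat\Sigma^{-1/2}$ and $S_0=R\hat b\hat b^TR$.

**(Iteration)** In block $j$, turn disjoint pairs of samples $(x,c),(x',c')$ into vectors $y=R(cx-c'x')/\sqrt2$. For symmetric $S$, let $\hat{\mathcal C}_j(S)$ be the average, over disjoint pairs $(y,y')$, of

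$$K_S=(y^TSy-y'^TSy')\,yy^T-(y^TSy')(yy'^T+y'y^T). \tag{6}$$

Compute $S_j=\hat{\mathcal C}_j(S_{j-1})$ for $j=1,\dots,q$.

**(Extraction)** Let $V$ hold the $M$ eigenvectors of $S_q$ with largest absolute eigenvalues. Output $f_a=V^TRx$.

The cost is $O(nN^2)$ arithmetic operations and two eigendecompositions. The source densities need not be known.

*Theorem 2:* Fix $C_0$. In (1), let $A$ be any invertible matrix and $1\le M<N$. Assume:

1. Each source satisfies the Poincaré inequality $\operatorname{Var}\phi(s_i)\le C_0E\dot\phi(s_i)^2$ for smooth $\phi$.
2. For $i\le M$, we have $C_0^{-1}\le M\beta_i^2\le C_0$ and $|Es_i^4-3|\ge C_0^{-1}$.
3. For $i\le M$, the density $p_i$ is positive, and the second and third derivatives of $\log p_i$ are bounded by $C_0$ in absolute value.

With the sample size (5), with probability tending to one, the learned features of a fresh sample satisfy

$$I(x;c)-I(f_a;c)\le N^{-\epsilon/3}.$$

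*Proof:* See Appendix II. ■

### D. Properties of the threshold

Call the instance *two-Gaussian* if $\zeta=\pm\sqrt{1-\sigma^2}$. This is the sub-Gaussian source family of [1, Sec. III-D]. Its fourth cumulant is $-2(1-\sigma^2)^2$, so $k=4$. For this instance the exponent in Theorem 1 is attained by statistics of the same kind.

*Theorem 3:* For the two-Gaussian instance with sample size (5), there are statistics of degree bounded in terms of $\epsilon$ such that

$$E\|\hat\Pi-\Pi\|_F^2=o(M),\qquad E(\hat c-c_0)^2\le3\sigma^2/\theta^2+o(1).$$

*Proof:* See Appendix III. ■

The obstruction is not a lack of information. By [5, Theorem 2.3], an inefficient estimator applied to $x_t-bc_t$ returns an orthonormal basis within $C\sqrt{N/n}$ of the columns of $A$, column by column and up to signs and order, with high probability. Once $n\ge C'NM$, the informative columns can be recognized from their inner products with $w$. For every $0<\alpha<1$, this sample size is polynomially below the threshold.

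Other sources can be much harder. Let $\zeta$ follow the scaled Gauss–Hermite rule with $k/2$ nodes, for any even $k\ge4$. Theorem 1 then gives the lower exponent $1+(k-2)\min(\alpha,1/2)$, which is unbounded in $k$.

## IV. An Example

Take the two-Gaussian instance with small $\theta$ and $\sigma=\theta^2$. Its kurtosis is negative, so (3) holds for $\varphi(u)=u^3$. ICA-FX therefore has a locally stable solution with $M$ lossless features.

Theorem 2 also applies. Up to a constant, the log density is $-u^2/(2\sigma^2)+\log\cosh(u\sqrt{1-\sigma^2}/\sigma^2)$. Its second and third derivatives are bounded. It is a bounded perturbation of a strongly concave function, which gives the Poincaré inequality.

Table I summarizes Theorems 1 and 3 for this example.

**TABLE I.** Limiting errors of the best low-degree statistics

| Samples | Squared subspace error divided by $M$ | Mean squared prediction error |
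|---|---|---|
| $N^{1-\epsilon}\min(M^2,N)$ | $1$ | at least $1-\theta^2$ |
| $N^{1+\epsilon}\min(M^2,N)$ | $0$ | at most $3\theta^2$ |

With the cubic activation, preset learning rates and a starting point depending only on $b$, the matrix $W$ after $j$ batch steps of (2) has degree at most $5^j-1$. Theorem 1 thus covers a small constant times $\log N$ such steps. It does not cover longer runs or nonpolynomial activations.

## V. Conclusions

A stable and lossless solution of ICA-FX can be expensive to find. On the two-Gaussian instance, low-degree estimation of the informative subspace has sample exponent exactly $1+\min(2\alpha,1)$. Below that exponent, low-degree prediction gains nothing over LDA in mean squared error. Above it, a spectral algorithm retains asymptotically all class information.

It remains open to determine the factors hidden in $N^{\pm\epsilon}$, and to derive the same barrier for all efficient algorithms from a standard hardness assumption.

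## Appendix

### I. Proof of Theorem 1

For random tensors, $\operatorname{cum}(X_0,\dots,X_r)$ denotes the tensor of joint cumulants formed by taking one entry from each argument. We first put the path expansion of [12] in quantitative form.

*Lemma 3:* Divide $2h$ slots into groups of sizes $j_0,\dots,j_r\ge0$. Let $\Lambda$ be a positive integer with $2h\le\Lambda\le\sqrt d$. Then

$$\operatorname{cum}(O^{\otimes j_0},\dots,O^{\otimes j_r})=\sum_{\pi,\rho}\mathcal W(\pi,\rho)\delta_\pi\delta_\rho^T,\qquad \sum_\pi|\mathcal W(\pi,\rho)|\le2d^{-h}(\Lambda^2/d)^{\operatorname{comp}(\rho)-1}.$$

Here $\operatorname{comp}(\rho)$ counts the components of the multigraph whose vertices are the groups and whose edges are the pairs of $\rho$.

*Proof:* Give a step between distinct pairings $\pi,\rho$ the length $h-\operatorname{loops}(\pi,\rho)$. The Gram matrix is $d^h(I+K)$, where $K$ has zero diagonal and off-diagonal entries $d^{-\text{length}}$. For every $d\ge\Lambda^2$, the row sums of $K$ are

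$$\prod_{l<h}(1+2l/d)-1\le e^{1/4}-1<\tfrac12. \tag{7}$$

By the Neumann series, $d^h\operatorname{Wg}(\pi,\rho)$ is the sum of $(-1)^{\text{steps}}d^{-\text{total length}}$ over paths from $\rho$ to $\pi$.

Consider a partition of the groups, and the pairings that stay within its blocks. Their Gram matrix is the tensor product of the Gram matrices of the blocks. Hence the product of the block moments is given by the same path sum, restricted to these pairings. If a block has an odd number of slots, both expressions vanish. Möbius inversion over partitions now leaves exactly the paths whose pairings together connect all groups.

Follow such a path, adding the edges of each pairing in turn. A loop containing $l$ pairs of the previous pairing meets at most $l$ existing components. A step therefore reduces the number of components by at most its length, and the total length is at least $\operatorname{comp}(\rho)-1$.

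Extract the factor $(\Lambda^2/d)^{\operatorname{comp}(\rho)-1}$ from each path. The remaining absolute weight is at most the weight at $d=\Lambda^2$. By (7), those weights sum to at most 2 over all paths from $\rho$. ■

From now on put

$$d=N-1,\quad m=M^{-1/2},\quad \omega=\max(m,d^{-1/4}),\quad T_\ell=\sum_{i\le N}a_i^{\otimes\ell},\quad T'_\ell=\sum_{i\le M}a_i^{\otimes\ell}.$$

*Lemma 4:* Let $\Psi$ be a tensor product of $p\ge1$ tensors $T'_\ell$ of orders at least two. Let $r\ge0$ and $\ell_1,\dots,\ell_r\ge2$. If the total order $\Lambda$ of all arguments is at most $\sqrt d$, then

$$\|\operatorname{cum}(\Psi,T_{\ell_1},\dots,T_{\ell_r})\|_F\le(4\Lambda^2)^\Lambda M^p\,\omega^{\Lambda-2r}d^{-r/2}. \tag{8}$$

*Proof:* Let $\bar\beta=\beta/\theta$, and let $\bar e_i$ be the projection of the $i$th coordinate vector on $\bar\beta^\perp$. Then

$$a_i=\bar\beta_iw+O\bar e_i,\qquad \langle\bar e_i,\bar e_j\rangle=\delta_{ij}-\bar\beta_i\bar\beta_j,$$

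where $O$ is a uniform isometry from $\bar\beta^\perp$ to $w^\perp$.

Regard the $p+r$ tensors as vertices, and call the factors of $\Psi$ *roots*. Expand each slot into the two terms of $a_i$, and call it a *leg* if it takes the first. Fix the legs. The contribution vanishes unless the number of other slots is even, say $2h$. By Lemma 3, with all roots in one group, it equals

$$\sum_{\pi,\rho}\mathcal W(\pi,\rho)\operatorname{val}(\rho)\;\delta_\pi\otimes w^{\otimes(\Lambda-2h)}$$

up to the ordering of slots, where

$$\operatorname{val}(\rho)=\sum_{(i_v)}\ \prod_{\text{legs at }v}\bar\beta_{i_v}\prod_{\text{edges }vv'\text{ of }\rho}(\delta_{i_vi_{v'}}-\bar\beta_{i_v}\bar\beta_{i_{v'}}).$$

The index $i_v$ runs up to $M$ at a root and up to $N$ elsewhere.

First choose the Kronecker delta on every edge. A component with no root and no leg contributes $N$. Any other component contributes $Mm^l$, where $l$ is its number of legs.

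Choosing the second term on an edge cuts that edge into two legs. This creates at most one new component. Since $Mm^2=1$ and $M\le N$, it cannot increase the absolute value.

Let $p_0$ and $p_1$ count the rootless components of $\rho$ without and with legs, respectively. We have shown that

$$|\operatorname{val}(\rho)|\le2^hm^{\Lambda-2h}M^{p+p_1}N^{p_0}.$$

Also $\operatorname{comp}(\rho)-1=p_0+p_1\le r$. Using $N\le2d$, the contribution of $\rho$ has norm at most

$$2^{h+1}(2\Lambda^2)^rM^p\,\big[m^{\Lambda-2h}d^{-h/2}(M/d)^{p_1}\big]. \tag{9}$$

We claim that the bracket is at most $\omega^{\Lambda-2r}d^{-r/2}$.

(Case 1) $h\ge r$. Use $m\le\omega$, $M\le d$ and $d^{-(h-r)/2}\le\omega^{2(h-r)}$.

(Case 2) $h<r$. After merging the roots, the graph has $r+1$ vertices and $1+p_0+p_1$ components. Each of the $p_0$ components has minimum degree at least two, and so has at least as many edges as vertices. Thus $h\ge r-p_1$. It follows that $(M/d)^{p_1}\le(m^{-2}d^{-1/2})^{r-h}$, and the bracket is at most $m^{\Lambda-2r}d^{-r/2}$.

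There are at most $2^\Lambda$ choices of legs and $\Lambda^{\Lambda/2}$ pairings $\rho$. Since $h,r\le\Lambda/2$, summing (9) gives (8). ■

**Generating functions.** Condition on all labels. A degree-$D$ statistic is then a polynomial of degree at most $D$ in $Y=(As_0,\dots,As_n)$, whose law does not depend on the labels. Because $A$ is orthogonal, $Y$ has the form required by Lemma 1.

Write the log moment generating function of a source as $z^2/2+\sum_{\ell\ge k}\lambda_\ell z^\ell$. It is analytic near zero, so $|\lambda_\ell|\le C^\ell$. Then

$$E\{e^{\langle\xi,Y\rangle}\mid A\}=e^{|\xi|^2/2+U},\qquad U=\sum_{t=0}^n\sum_{\ell\ge k}\lambda_\ell\langle T_\ell,\xi_t^{\otimes\ell}\rangle.$$

Let $\tilde E$ denote expectation after the first $M$ sources of the test point are replaced by standard Gaussians. We use two functionals:

- For $\mathcal L(P)=E\{\Pi P(Y)\}$, put $\Phi=\Pi=T_2'$.
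- For $\mathcal L(P)=\tilde EP(Y)-EP(Y)$, put $\Phi=\exp\big(-\sum_{\ell\ge k}\lambda_\ell\langle T'_\ell,\xi_0^{\otimes\ell}\rangle\big)-1$.

In both cases the series of Lemma 1 is

$$\psi=\frac{E\{\Phi e^U\}}{Ee^U}=\sum_{r\ge0}\frac1{r!}\operatorname{cum}(\Phi,\underbrace{U,\dots,U}_r). \tag{10}$$

Call the two series $\psi^a$ and $\psi^b$. The first is matrix-valued, and we sum squared norms over its entries.

Let $L\le N^{3\delta}$, and expand (10) up to degree $L$. Fix $p$, $r$ and all tensor orders, with total $\Lambda\le L+2$. The resulting term is a sum over sample indices $(t_1,\dots,t_r)\in\{0,\dots,n\}^r$.

For any tensor $\mathcal K$ of order $j$, the polynomial $\langle\mathcal K,\xi^{\otimes j}\rangle$ has norm at most $\sqrt{j!}\,\sigma^{-j}\|\mathcal K\|_F$ in the sense of Lemma 1. Two index tuples give orthogonal polynomials unless they contain the same set of nonzero indices. Each tuple shares this set with at most $(r+1)^r$ tuples. Summing over tuples therefore costs a factor of at most $((n+1)(r+1))^{r/2}$.

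By Lemma 4, the term has norm at most

$$B^\Lambda M^p\omega^{\Lambda-2r}(n/d)^{r/2},\qquad B=CL^3.$$

This bound factors over vertices. If $B\omega\le1/2$, summing over the order of one non-root vertex, or of one root of $\psi^b$, gives at most

$$\eta_1=2B^k\omega^{k-2}\sqrt{n/d},\qquad \eta_2=2M(B\omega)^4,$$

respectively. By (4), $\omega^{k-2}\sqrt{n/d}\le CN^{-\epsilon/2}$. Moreover,

$$M\omega^4=\max(1/M,M/d)\le CN^{-\min(\alpha,1-\alpha)}.$$

Thus $B\omega$, $\eta_1$ and $\eta_2$ tend to zero if $\delta$ is small enough. Summing over $r$ and $p$ yields

$$\|\psi^a\|_{(L)}\le\frac{M(B\omega)^2}{1-\eta_1}=o(\sqrt M),\qquad \|\psi^b\|_{(L)}\le\frac{\eta_2}{(1-\eta_1)(1-\eta_2)}=o(1). \tag{11}$$

**Part (a).** Lemma 1 gives $|E\langle\hat\Pi,\Pi\rangle|\le\|\psi^a\|_{(L)}(E\|\hat\Pi\|_F^2)^{1/2}$. Expanding the square,

$$E\|\hat\Pi-\Pi\|_F^2\ge M-\|\psi^a\|_{(L)}^2=M-o(M).$$

**Part (b).** Lemma 1 and (11), averaged over the labels, give

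$$|\tilde EP-EP|\le o(1)\|P\|_2 \tag{12}$$

for polynomials of degree at most $N^{3\delta}$ with label-dependent coefficients. Under $\tilde E$, the conditional mean of $c_0$ given $x_0$, $A$ and the training set is $c^*$. Hence

$$\tilde E\{\hat c\,(c_0-c^*)\}=0. \tag{13}$$

To apply (12), we approximate $c^*$ by a polynomial. The function $\tanh$ is analytic and bounded in the strip $|\operatorname{Im}z|\le\pi/4$. By Bernstein's theorem [14, Theorem 8.2], its degree-$j$ Chebyshev truncation $\tau$ on $[-a,a]$, $a\ge1$, has error at most $Cae^{-j/(Ca)}$ there.

Take $a=C_1\sqrt j$. Outside the interval, Chebyshev's growth bound gives $|\tau(z)-\tanh z|\le C(2|z|/a)^j$. Under both laws, $b^Tx_0=\theta^2c_0+\beta^Ts_0$ has $L^{4j}$ norm at most $C\sqrt j$, and is independent of $A$ and the training set. For large $C_1$ we obtain, under both laws,

$$\|\tau(b^Tx_0)-c^*\|_4\le Ce^{-\sqrt j/C}. \tag{14}$$

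Next fix $A$ and the training set, and let $\|\hat c\|_*$ be the conditional $L^2$ norm under the true law. That law of $x_0$ is a mixture of Gaussians with covariance $\sigma^2I$ and means of length at most $C\sqrt N$. Under at least one of them, $\hat c$ has norm at most $\|\hat c\|_*$.

Expand $\hat c$ in the orthonormal Hermite basis of that Gaussian. There are at most $(N+1)^D$ terms, and each basis polynomial is at most $(C(\sqrt N+|x_0|))^D$ in absolute value. The conditional $L^4$ norm of $\hat c$ is therefore at most $N^{CD}\|\hat c\|_*$ under both laws.

We may assume $D\ge1$. Choose $j=\lceil C_2(D\log N)^2\rceil$ with $C_2$ large. By (14) and Hölder's inequality, $\hat c\,(\tau(b^Tx_0)-c^*)$ has $L^2$ norm $o(1)\|\hat c\|_2$ under both laws.

The polynomial $P=\hat c\,(c_0-\tau(b^Tx_0))$ has degree at most $D+j\le N^{3\delta}$ and norm at most $3\|\hat c\|_2$. Equations (12) and (13) now give

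$$|E\{\hat c\,(c_0-c^*)\}|\le o(1)\|\hat c\|_2.$$

By the central limit theorem, $E\{c^*(c_0-c^*)\}\to0$ and $E(c_0-c^*)^2\to\operatorname{err}(\theta)$. Expanding around $c^*$,

$$E(\hat c-c_0)^2\ge\operatorname{err}(\theta)+\|\hat c-c^*\|_2^2-o(1)\big(1+\|\hat c-c^*\|_2\big),$$

which proves (b). ■

### II. Proof of Theorem 2

Write $X\prec Y$ if $\Pr\{X>N^\delta Y\}\le N^{-K}$ for all fixed $\delta,K>0$ and all large $N$. Put $\eta=\sqrt{N/n}$, so that

$$\eta\le N^{-\epsilon/2}/\min(M,\sqrt N)\le N^{-\epsilon/2}M^{-1/2}.$$

The Poincaré inequality bounds every fixed moment of the sources. We condition on the training labels.

For independent centered symmetric $N\times N$ matrices $Z_t$ and fixed $r\ge2$, symmetrization and [15, Theorem A.1] give

$$\Big(E\Big\|\sum Z_t\Big\|^r\Big)^{1/r}\le C_r\log N\,\Big[\Big\|\sum EZ_t^2\Big\|^{1/2}+\big(E\max_t\|Z_t\|^r\big)^{1/r}\Big]. \tag{15}$$

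Suppose independent symmetric matrices $K_t$ satisfy $\|EK_t^2\|\le CNa^2$ and $(E\|K_t\|^r)^{1/r}\le C_rNa$ for every $r$. By (15), an average of order $n$ of them deviates from its mean by $\prec\eta a$.

**Whitening.** Let $\bar s$ be the average of $c_ts_t$ on block 0. Then $|\bar s|\prec\eta$ and $A^{-1}\hat b=\beta+\bar s$. The matrix $A^{-1}\hat\Sigma A^{-T}$ is the average of $s_ts_t^T$ minus $\bar s\bar s^T$. For $G=RA$, with columns $g_i$, it follows that

$$\|G^TG-I\|\prec\eta,\qquad |G^TR\hat b-\beta|\prec\eta. \tag{16}$$

Condition on block 0. We may assume $\|G\|\le2$.

**The mean iteration.** Each $y$ equals $G$ times a vector with independent standardized entries and fourth cumulants $\gamma_i=(Es_i^4-3)/2$. The terms involving $y'$ in (6) cancel the covariance terms of the fourth moment. Thus

$$EK_S=\mathcal C(S):=\sum_i\gamma_i(g_i^TSg_i)\,g_ig_i^T.$$

Let $\operatorname{dg}S=(g_i^TSg_i)_{i\le N}$. Then $\operatorname{dg}\mathcal C(S)=\Gamma\operatorname{diag}(\gamma_i)\operatorname{dg}S$, where $\Gamma_{ij}=(g_i^Tg_j)^2$. By (16), the absolute row sums of $\Gamma-I$ are $\prec\eta$. For fixed $l\ge1$, therefore,

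$$\|\mathcal C^l(S)\|\prec|\operatorname{dg}S|_\infty,\qquad \|\mathcal C^l(S)\|_F\prec|\operatorname{dg}S|. \tag{17}$$

Also by (16), $\|S_0\|_F\prec1$, $|\operatorname{dg}S_0|\prec M^{-1/2}$, and each entry of $\operatorname{dg}S_0$ differs from $\beta_i^2$ by $\prec\eta M^{-1/2}$. Consequently,

$$\|\mathcal C^q(S_0)-G\operatorname{diag}(\gamma_i^q\beta_i^2)G^T\|\prec\eta M^{-1/2}\le N^{-\epsilon/2}/M. \tag{18}$$

**Sampling errors.** The two scalar factors in (6) are centered quadratic forms in independent variables. Whittle's inequality [16] bounds their $L^r$ norms by $C_r\|S\|_F$. For a unit vector $v$, the $L^r$ norms of $v^Ty$ and $|y|$ are at most $C_r$ and $C_r\sqrt N$. Hölder's inequality gives

$$E|K_Sv|^2\le CN\|S\|_F^2,\quad (E\|K_S\|^r)^{1/r}\le C_rN\|S\|_F,\quad \|v^TK_Sv\|_r\le C_r\|S\|_F.$$

Put $\mathcal E_j=S_j-\mathcal C(S_{j-1})$. Block $j$ is independent of $S_{j-1}$, so (15) and its scalar version imply

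$$\|\mathcal E_j\|\prec\eta\|S_{j-1}\|_F,\qquad |\operatorname{dg}\mathcal E_j|_\infty\prec n^{-1/2}\|S_{j-1}\|_F. \tag{19}$$

(Case 1) $M\le\sqrt N$. Here $q=1$, and $\|S_1-\mathcal C(S_0)\|\prec\eta\le N^{-\epsilon/2}/M$.

(Case 2) $M>\sqrt N$. Here $\sqrt N\eta\le N^{-\epsilon/2}$. We have

$$S_j-\mathcal C^j(S_0)=\mathcal E_j+\sum_{1\le l<j}\mathcal C^{j-l}(\mathcal E_l).$$

Using (17), (19) and $\|\mathcal E_j\|_F\le\sqrt N\|\mathcal E_j\|$, induction gives

$$\|S_j\|_F\prec|\operatorname{dg}S_0|+\eta+N^{-j\epsilon/2}\prec1.$$

Since $(q-1)\epsilon\ge1$, taking operator norms at the last step yields

$$\|S_q-\mathcal C^q(S_0)\|\prec\eta\,\big(|\operatorname{dg}S_0|+N^{-1/2}\big). \tag{20}$$

This holds for any symmetric $S_0$ that is independent of the later blocks and has $\|S_0\|_F\prec1$. For our $S_0$, the right side is $\prec N^{-\epsilon/2}/M$.

In both cases, (18) places $S_q$ within $\prec N^{-\epsilon/2}/M$ of a rank-$M$ matrix. That matrix has range $\operatorname{span}(g_1,\dots,g_M)$ and nonzero singular values at least $1/(CM)$.

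Let $\Pi_0$ project on the first $M$ coordinates, and let $\Pi'$ project on the row space of $V^TG$. The Davis–Kahan theorem and (16) give

$$\varepsilon_1:=\|\Pi'-\Pi_0\|\prec N^{-\epsilon/2}.$$

**Class information.** Fix the training set. For a fresh $z=s+\beta c$, observing $f_a$ is equivalent to observing $\Pi'z$. The log likelihood ratio is

$$\ell(z)=\sum_{i\le M}\big[\log p_i(z_i-\beta_i)-\log p_i(z_i+\beta_i)\big].$$

The first two derivatives of its $i$th term are at most $2C_0|\beta_i|$ in absolute value.

Put $Q=I-\Pi'$ and $\Delta(z)=\ell(z)-\ell(\Pi'z)$. Then

$$\nabla\Delta(z)=Q\nabla\ell(z)+\Pi'[\nabla\ell(z)-\nabla\ell(\Pi'z)].$$

The vector $\nabla\ell$ is bounded and lies in the range of $\Pi_0$, and $\|Q\Pi_0\|\le\varepsilon_1$. Hence

$$|\nabla\Delta(z)|^2\le C\varepsilon_1^2+C\sum_{i\le M}\beta_i^2(Qz)_i^2.$$

The first $M$ rows of $Q$ have length at most $\varepsilon_1$. Thus $E|\nabla\Delta(s+t\beta)|^2\le C\varepsilon_1^2$ for $|t|\le1$.

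The product Poincaré inequality gives $\operatorname{Var}(\Delta(z)\mid c)\le C\varepsilon_1^2$. Integration over $t$ shows that the two conditional means differ by at most $C\varepsilon_1$. Therefore $E|\Delta(z)-\Delta_0|\le C\varepsilon_1$ for some constant $\Delta_0$.

Conditional entropy is at most the logistic loss of any predictor, and that loss is 1-Lipschitz. In nats,

$$H(c\mid\Pi'z)\le E\log\big(1+e^{-c[\ell(\Pi'z)+\Delta_0]}\big)\le H(c\mid z)+C\varepsilon_1.$$

The information loss is at most $C\varepsilon_1\prec N^{-\epsilon/2}$. ■

### III. Proof of Theorem 3

Run the iteration with $R=I$ and $\hat b=b$. Then $G=A$, all $\gamma_i$ equal $\gamma=-(1-\sigma^2)^2$, and $S_q$ has degree at most $4q$. Every statistic below has fixed degree and polynomially bounded moments. The exceptional events in $\prec$ therefore contribute negligibly to expectations.

**Subspace.** By Appendix II,

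$$MS_q/(\gamma^q\theta^2)=\Pi+\mathcal E,\qquad \|\mathcal E\|\prec N^{-\epsilon/2}.$$

Take $\hat\Pi=(\Pi+\mathcal E)^j$ with $j=\lceil1/\epsilon\rceil+1$. In the expansion of $\hat\Pi-\Pi$, every term except $\mathcal E^j$ has rank at most $M$. Also $\|\mathcal E^j\|_F\prec N^{1/2-j\epsilon/2}$. Thus

$$\|\hat\Pi-\Pi\|\prec N^{-\epsilon/2},\qquad \|\hat\Pi-\Pi\|_F\prec N^{-\epsilon/2}\sqrt M. \tag{21}$$

This proves the first claim.

**A third-order tensor.** Let $J=M^{-1/2}\sum_{i\le M}a_i^{\otimes3}$, and write $J(v)$ for its contraction with a vector $v$. For $S_v=(wv^T+vw^T)/2$, we have $\mathcal C^l(S_v)=\gamma^lJ(v)$ for $l\ge1$. We construct $\hat J$ with

$$\|\hat J-J\|_F^2=\sum_{i\le N}\|\hat J(a_i)-J(a_i)\|_F^2\prec N^{-\epsilon}. \tag{22}$$

(Case 1) $M\le\sqrt N$. Block 0 is still unused. Set $\hat J(v)=\gamma^{-1}\hat\Pi\,\hat{\mathcal C}_0(S_{\hat\Pi v})$. By (19), it differs from $\hat\Pi J(\hat\Pi v)$ in Frobenius norm by $\prec\eta\|\hat\Pi\|_F|\hat\Pi v|$. The squares of these errors sum over $v=a_i$ to $\prec\eta^2M^2\le N^{-\epsilon}$. By (21) and $\|J\|_F=1$, the tensor $v\mapsto\hat\Pi J(\hat\Pi v)$ is within $\prec N^{-\epsilon/2}$ of $J$.

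(Case 2) $M>\sqrt N$. Set $\hat J(v)=\gamma^{-q}\hat{\mathcal C}_q\cdots\hat{\mathcal C}_1(S_v)$. Since $|\operatorname{dg}S_{a_i}|=|w^Ta_i|$, equation (20) gives

$$\|\hat J(a_i)-J(a_i)\|_F\prec N^{-\epsilon/2}\big(|w^Ta_i|+N^{-1/2}\big).$$

Squaring and summing proves (22).

**Prediction.** Let $H_j(x)=E(x+\sqrt{-1}\,Z)^{\otimes j}$ be the Hermite tensors, with $Z$ standard Gaussian. Define

$$\hat c=\frac{\langle\hat J,H_3(x_0)\rangle+2w^Tx_0}{2\theta}.$$

For fixed $j\le3$, entries of $H_j(s)$ with distinct index multisets are orthogonal and have bounded second moments. Indeed, the first three Hermite polynomials have mean zero under the source law, and the first two are orthogonal by symmetry.

Expand $H_3(s+\beta c)$ by the binomial formula and use $|\beta|=\theta$. This gives $E\{\langle\mathcal K,H_3(x_0)\rangle^2\mid A\}\le C\|\mathcal K\|_F^2$ for every fixed tensor $\mathcal K$. By (22), $\hat c$ is within $o(1)$ in $L^2$ of

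$$\frac1{2\theta\sqrt M}\sum_{i\le M}(z_i^3-z_i),\qquad z=A^Tx_0.$$

Given $c_0$, this sum has mean $c_0(1+\theta^2/(2M))$. Its conditional variance tends to

$$\frac{E(s_1^3-s_1)^2}{4\theta^2}=\frac{4\sigma^2+22\sigma^4-16\sigma^6}{4\theta^2}\le\frac{3\sigma^2}{\theta^2},$$

where $s_1$ denotes a single source. This proves the second claim. ■
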